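# Federated Learning in UAV-Enhanced Networks: Optimal Sample and Regret Exponents for Joint Coverage and Delay Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous federated learning (FL) with $U$ unmanned aerial vehicles (UAVs), each having $W$ beamwidths, the server must balance sensor coverage against the delay of the slowest UAV over $W^U$ configurations. In this paper, we determine the statistical cost of learning this trade-off when the UAVs are arbitrarily dependent. For fixed $W\ge2$, the optimal number of rounds for accuracy $\varepsilon$ is $U\varepsilon^{-2(W-1)+o(1)}$, and the optimal regret over $T$ rounds is $U(T/U)^{1-1/(2W-1)+o(1)}$, provided that $U$ exceeds a constant multiple of $\ln(1/\varepsilon)$ or $\ln T$, respectively. Uniformly random configurations attain the first rate and recover the entire Pareto front. The second rate is attainable even for adversarial network states. Our main results are the lower bounds. They hold for every adaptive policy, even if coverage and delay increase with the beamwidth in every round. Thus, additional UAVs have a linear cost, whereas each additional beamwidth raises the exponent of $1/\varepsilon$ by exactly two.

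**Index Terms.** Federated learning, unmanned aerial vehicles, stragglers, combinatorial semi-bandits, population recovery, minimax lower bounds.

## I. Introduction

In a UAV-enhanced sensor network, each UAV trains a local model on the data collected in its coverage region. A wider beam reaches more sensors but prolongs the local update, and the server waits for the last UAV. Yahya, Maghsudi, and Stanczak [1] model this conflict as a multi-objective multi-armed bandit problem [2] with one arm per beamwidth configuration. They identify the number of arms, $W^U$, as a central difficulty and mitigate it by sequential elimination. Their algorithms nevertheless play every arm at least once.

Combinatorial bandits avoid such an enumeration by sharing observations between actions. This is well understood for additive rewards [3], [4] and for monotone rewards of independent arms [5]. However, the expected maximum of dependent delays is not determined by their marginal distributions. For the maximum of dependent arms, *Simchowitz et al.* [6] construct instances that force an exhaustive search. Their gaps are exponentially small, and they ask what happens at larger gaps. Other results for nonlinear rewards either grow exponentially with the action size [7], [8] or use a weaker benchmark [9], [10]. **Table I** compares these works.

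**Table I.** Guarantees for learning over combinatorial action sets.

| Paper | Objective | Arms | Feedback | Guarantee |
|---|---|---|---|---|
| [1] | Coverage and delay | Dependent | Aggregate | At least $W^U$ rounds are used |
| [3], [4] | Sum | Dependent or adversarial | Per arm | $\tilde O(\sqrt T)$ regret, polynomial factor |
| [5] | Monotone | Independent | Per arm | $\tilde O(\sqrt T)$ regret, polynomial factor |
| [6] | Maximum | Dependent | Several types | Lower bounds at exponentially small gaps |
| [7], [8] | Nonlinear | Adversarial | Aggregate or winner | $\sqrt T$ regret, exponential factor |
| [9] | Sum of maxima | Adversarial | Aggregate | Regret against $1-1/e$ of the optimum |
| [10] | Maximum | Dependent or adversarial | Several types | Regret against the best single arm |
| Ours | Coverage and delay | Dependent or adversarial | Per UAV | Optimal sample and regret exponents against the best configuration |

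### A. Motivation

Independence is a fragile assumption in a UAV network. Overlapping UAVs process data from the same sensors, and the weather affects energy harvesting throughout the region. On the other hand, the server observes more than the reward vector. It knows when each update arrives, and it needs the covered sensors of each UAV to account for the overlap. We therefore ask how many rounds are required with this feedback and no assumption on the joint distribution.

### B. Population Recovery as a Solution Framework

In lossy population recovery [11], [12], one estimates the probability of a binary string from samples whose coordinates are erased independently. If each coordinate survives with probability $\alpha\le1/2$, the sample complexity for accuracy $\varepsilon$ is $\varepsilon^{-2(1/\alpha-1)}$ up to logarithmic factors [13]; see also [14]. A uniformly random configuration agrees with any given configuration at each UAV with probability $1/W$. Hence, one round provides a lossy sample for all configurations. *Flammia and O'Donnell* [15] use random measurement bases in a similar way.

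This observation leads to our upper bounds, but the known lower bounds do not transfer. The server chooses what is erased, and it can evaluate any single configuration in $O(\varepsilon^{-2})$ rounds by playing it. Besides, when delays increase with the beamwidth, one beam carries information about the others. One might therefore expect adaptivity or monotonicity to improve the exponent. We prove that neither does.

### C. Our Contributions

- We estimate the coverage, delay, and energy of all configurations within $\varepsilon$ in $O_W(U\varepsilon^{-2(W-1)})$ rounds (**Theorem 1**).
- We bound the regret by $11(U\ln W)^{1/(2W-1)}T^{1-1/(2W-1)}$ for every sequence of network states (**Theorem 2**).
- We prove matching lower bounds, up to an arbitrarily small loss in the exponents, for adaptive policies in monotone stochastic networks (**Theorems 3 and 4**). They include the dependence on $U$. For $W=2,3,4,\dots$, the optimal regret exponents are $2/3,4/5,6/7,\dots$.

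Propositions 1 and 2 are explicit versions of the complex-analytic bounds of [13], [14], and the product perturbation in Section V-C extends the parity construction of [6]. The main new construction is Proposition 3, which hides many hard population recovery instances from every configuration simultaneously.

### D. Paper Organization

**Section II** describes the network, and **Section III** defines the learning objectives. **Section IV** gives the algorithms and their guarantees. **Section V** develops the lower bounds, and **Section VI** summarizes the results and their limitations. All proofs are in **Section VII**.

## II. System Model

### A. Network State

Write $[W]=\{1,\dots,W\}$, with $W\ge2$, for the beamwidths in increasing order. A configuration is a vector $\theta\in\Theta=[W]^U$. Throughout,
$$\gamma=2(W-1).$$
The network contains at most $N$ sensors, where $N$ is known. In each round, the *state* specifies three quantities for every UAV $i$ and beam $w$:

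- the set $\mathcal N_i(w)$ of active sensors that the UAV would cover;
- its normalized delay $d_i(w)\in[0,1]$;
- its normalized energy consumption $e_i(w)\in[0,1]$.

As in the orthogonal-channel model of [1], these quantities do not depend on the beams of the other UAVs. In a *stochastic* network, the states are independent and identically distributed (i.i.d.) across rounds, with an arbitrary joint distribution within a round. A state is *monotone* if $\mathcal N_i(w)\subseteq\mathcal N_i(w+1)$ and $d_i(w)\le d_i(w+1)$ for all $i$ and $w<W$.

### B. Rewards and Feedback

The two rewards and the energy cost are
$$X^{\rm cov}(\theta)=\frac1N\Big|\bigcup_i\mathcal N_i(\theta_i)\Big|,\qquad X^{\rm delay}(\theta)=1-\max_i d_i(\theta_i),\qquad X^{\rm en}(\theta)=\frac1U\sum_i e_i(\theta_i).\tag{1}$$
Every nonincreasing $[0,1]$-valued function of the round duration has the form $X^{\rm delay}$, including the normalized reciprocal used in [1]. We denote the means by $\mu^{\rm cov}$, $\mu^{\rm delay}$, and $\mu^{\rm en}$.

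After playing $\theta$, the server observes $\mathcal N_i(\theta_i)$, $d_i(\theta_i)$, and $e_i(\theta_i)$ for all $i$. A policy may be adaptive and randomized.

*Remark.* Observing only (1) is insufficient in general. If each UAV has delay $0$ with one unknown beam and delay $1$ otherwise, finding the best configuration then takes $\Omega(W^U)$ rounds.

## III. Problem Formulation

For a weight $\omega\in[0,1]$, let $r_t=\omega X_t^{\rm cov}+(1-\omega)X_t^{\rm delay}$ be the scalarized reward in round $t$. In a stochastic network, its mean is denoted by $r$.

### A. Objective 1: Finding Good Configurations within a Budget

In the *estimation* task, the server plays $n$ rounds and estimates the three means of every configuration within $\varepsilon$. In the *selection* task, it returns one *$\varepsilon$-optimal* configuration, that is, some $\hat\theta$ with $r(\hat\theta)\ge\max_\theta r(\theta)-\varepsilon$. Estimation within $\varepsilon/2$ solves selection for all weights. We prove the upper bound for estimation and the lower bound for selection.

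### B. Objective 2: Minimizing the Regret

For a sequence of states fixed in advance, the regret of a policy that plays $\theta^{(1)},\dots,\theta^{(T)}$ is
$$\mathfrak R_T=\max_\theta\sum_{t=1}^T r_t(\theta)-\mathbb E\sum_{t=1}^T r_t(\theta^{(t)}).$$
In a stochastic network, we replace $r_t$ by $r$. The resulting quantity is at most the expectation of the former one over the states.

## IV. Solution by Random Configurations

### A. Estimating All Configurations from One Round

Both rewards depend on whether certain sets of UAVs are empty. The following proposition tests this from a random sample of such a set.

**Proposition 1.** *Let $\beta\in(0,1]$ and $G=4(2/\beta)^{W-2}$. There is a function $g:\{0,1,\dots\}\to[-G,G]$ with $g(0)=0$ such that, for every $k\ge0$ and $J\sim{\rm Bin}(k,1/W)$,*
$$\big|\mathbb E\,g(J)-\mathbf 1\{k\ge1\}\big|\le\beta .$$

*Proof.* See Appendix A.

Suppose that the server plays a uniformly random $\vartheta\in\Theta$. For each $\theta$, let $\mathcal M=\{i:\vartheta_i=\theta_i\}$ and define
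$$\begin{aligned}
\hat X^{\rm cov}(\theta)&=\frac1N\sum_{\text{sensors }\ell}g\big(|\{i\in\mathcal M:\ell\in\mathcal N_i(\theta_i)\}|\big),\\
\hat X^{\rm delay}(\theta)&=1-\int_0^1 g\big(|\{i\in\mathcal M:d_i(\theta_i)>u\}|\big)\,du,\\
\hat X^{\rm en}(\theta)&=\frac WU\sum_{i\in\mathcal M}e_i(\theta_i).
\end{aligned}\tag{2}$$
These estimates use only the feedback, since unobserved sensors contribute $g(0)=0$.

### B. Pareto Front Estimation

> **Algorithm 1.** Set $\beta=\varepsilon/2$. Play $n$ independent uniformly random configurations. For each $\theta$, average the estimates (2) over the rounds.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and*
$$n\ge 8\,(4/\varepsilon)^{2(W-1)}\big(U\ln W+\ln(6/\delta)\big).$$
*In every stochastic network, with probability at least $1-\delta$, Algorithm 1 estimates $\mu^{\rm cov}(\theta)$, $\mu^{\rm delay}(\theta)$, and $\mu^{\rm en}(\theta)$ within $\varepsilon$ for all $\theta\in\Theta$.*

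*Proof.* See Appendix B.

On this event, every configuration is dominated, up to $2\varepsilon$ in each reward, by a member of the empirical Pareto set. No member of that set can be improved by more than $2\varepsilon$ in both rewards. The front need not be convex.

The same rounds solve the cost-aware problem of [1]. Let the energy be at least $e_{\min}>0$, and clip the estimates to their feasible ranges. For every scalarization $f$ with $|f|\le1$ that is $1$-Lipschitz in the maximum norm, the estimate of $f(\mu^{\rm cov},\mu^{\rm delay})/\mu^{\rm en}$ has error at most $2\varepsilon/e_{\min}^2$ at every configuration.

### C. Regret Minimization

> **Algorithm 2.** Set $\rho=\min\{1/2,(U\ln W/T)^{1/(2W-1)}\}$, $\beta=2\rho$, and $\nu=\sqrt{2U\ln W/(\rho TG^2)}$. In round $t$:
> 1. With probability $\rho$, play a uniformly random configuration and set $\hat r_t=\omega\hat X^{\rm cov}+(1-\omega)\hat X^{\rm delay}$.
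> 2. Otherwise, play a configuration drawn from $\pi_t(\theta)\propto\exp\big(\nu\sum_{t'<t}\hat r_{t'}(\theta)\big)$ and set $\hat r_t=0$.

**Theorem 2.** *For every $\omega$ and every fixed sequence of states, Algorithm 2 satisfies*
$$\mathfrak R_T\le 11\,(U\ln W)^{\frac1{2W-1}}\,T^{1-\frac1{2W-1}}.$$

*Proof.* See Appendix B.

## V. Lower Bounds for Adaptive Policies

In this section, the energy is constant and the delays are binary. A UAV with delay $1$ is *late*. A *pattern* specifies which UAVs are late with which beams.

For a random variable $\psi\in[-1,1]$ and an observation $O$, define
$$Q(\psi\mid O)=\mathbb E\big[(\mathbb E[\psi\mid O])^2\big].$$
This measures how visible a perturbation of the distribution along $\psi$ is through $O$. We use three properties.

- **(Q1)** Processing $O$, possibly with independent randomness, does not increase $Q$. This is Jensen's inequality.
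- **(Q2)** For independent pairs $(\psi_b,O_b)$, we have $Q(\prod_b\psi_b\mid(O_b)_b)=\prod_bQ(\psi_b\mid O_b)$.
- **(Q3)** Changing the law of $(\psi,O)$ by $\delta$ in total variation (TV) changes $Q$ by at most $4\delta$. Indeed, $Q=\sup_{|f|\le1}\mathbb E[2\psi f(O)-f(O)^2]$, and the integrand lies in $[-3,1]$.

### A. A Count that Is Hard to Recover after Thinning

Let $\zeta$ have density $3(1+y)^{-4}$ on $y>0$, and let $E$ be an independent standard exponential variable. Then $\xi=2\zeta E$ satisfies $\mathbb E\xi=1$ and $\mathbb E\xi^2=8$. Given $\xi$, let $Z\sim{\rm Poisson}(\xi/2)$. Given $Z$, let $Z_\alpha\sim{\rm Bin}(Z,\alpha)$.

**Proposition 2.** *There is an absolute constant $A\ge1$ such that, for each $L\ge1$, some function $\varphi:\{0,1,\dots\}\to[-1,1]$ satisfies*
$$\mathbb E\varphi(Z)=0,\qquad \mathbb E[\varphi(Z)\mathbf 1\{Z=0\}]=\sigma:=\frac{e^{-L}}{AL^4},\qquad Q(\varphi(Z)\mid Z_\alpha)\le\Gamma(\alpha):=e^{-2L(1/\alpha-1)}$$
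*for all $\alpha\in[0,1]$, where $\Gamma(0)=0$.*

*Proof.* See Appendix C.

### B. A Block that No Configuration Observes Well

We place one level of such counts on each beamwidth. Additional random delays make level $w$ visible only through the UAVs that use exactly beam $w$. Within a level, the counts belong to many overlapping sets of UAVs. If a fraction $\bar\alpha_w$ of the UAVs uses beam $w$, the server observes about that fraction of almost every set. Since $\sum_w\bar\alpha_w=1$, the average of $2(1/\bar\alpha_w-1)$ over the levels is at least $\gamma$.

**Proposition 3.** *For every $W\ge2$ and $\eta\in(0,1)$, there exist a finite set $V$ of UAVs, a random monotone pattern on $V$, a number $s\in(0,1/2]$, and a finite set $\mathcal A$ of at least eight candidates with the following properties. Each $a\in\mathcal A$ has a configuration $\theta^a\in[W]^V$ and a zero-mean random variable $\psi_a\in[-1,1]$, defined jointly with the pattern. Let $O_\theta$ be the set of late UAVs under $\theta$, and let $I_a=\mathbf 1\{O_{\theta^a}=\emptyset\}$. Then:*

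1. *$\mathbb EI_a$ and $\sum_v\theta^a_v$ do not depend on $a$. Moreover, $\mathbb E[\psi_aI_a]=s$, and $|\mathbb E[\psi_aI_{a'}]|\le s/2$ for $a'\ne a$.*
2. *For every $\theta\in[W]^V$, we have $\frac1{|\mathcal A|}\sum_aQ(\psi_a\mid O_\theta)\le s^{\gamma-\eta}$.*
3. *If $\theta=\theta^{a'}$ for some $a'$, that average is at most $s^{\gamma+1}$.*

*Proof.* See Appendix D.

Next, we use the conflict between coverage and delay to make the candidates the only good configurations. Add one *selector* UAV for each $a$, and denote its beam by $z_a$. The resulting *block* has $U_0=|V|+|\mathcal A|$ UAVs. Its configuration $(\theta,z)$ is *regular of type $a$* if $\theta=\theta^a$, $z_a=2$, and all other selectors use beam $1$.

**Proposition 4.** *For some integer $N_0$, there are $N_0$ sensors and a list of $N_0$ deterministic monotone patterns on the block such that*
$$S(\theta,z)=\#\{\text{covered sensors}\}+\#\{\text{patterns in which no UAV is late}\}$$
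*has the same value on all regular configurations and is smaller by at least one on all others. The coverage regions can be disks in the plane.*

*Proof.* See Appendix E.

### C. The Hard Network

The block is large, but its size depends only on $W$ and $\eta$. Multiplying the perturbations of $m$ blocks reaches any accuracy with $m$ logarithmic in that accuracy, and it preserves the exponent.

Given $m\le U/U_0$, set
$$B=\Big\lfloor\frac U{mU_0}\Big\rfloor\ge\frac U{2mU_0},\qquad x=s^m,\qquad\kappa=\frac1{4N_0m}.$$
Form $B$ *groups* of $m$ blocks each, with $N=N_0mB$ sensors in total. The remaining UAVs cover nothing and are never late. Each group has a fixed *secret* $(a_1,\dots,a_m)\in\mathcal A^m$.

In each round, every sensor is active with probability $1-\kappa$, independently of everything else. One group is chosen uniformly at random, and delays are generated as follows.

- With probability $1-\kappa$, a uniformly random block of that group receives a uniformly random pattern from Proposition 4.
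- With probability $\kappa$, the group has a *test round*. Its $m$ copies of $V$ receive patterns from the law with density
$$1+\tfrac12\prod_{b=1}^m\psi^{(b)}_{a_b}\tag{3}$$
with respect to $m$ independent copies of the probability space in Proposition 3.

No other UAV is late. Expression (3) is positive and has mean one, and all resulting states are monotone.

**Theorem 3.** *For every $W\ge2$ and $\eta\in(0,1)$, there are $c_1,c_2>0$ such that the following holds for $\omega=1/2$, $0<\varepsilon\le c_1$, and $U\ge c_2\ln(1/\varepsilon)$. For every policy that uses*
$$n\le c_1\,U\,\varepsilon^{-2(W-1)+\eta}$$
*rounds, there is a monotone stochastic network in which its output is $\varepsilon$-optimal with probability at most $1/2$.*

**Theorem 4.** *For every $W\ge2$ and $\eta\in(0,1)$, there are $c_1,c_2>0$ such that the following holds for $\omega=1/2$, $T\ge2U$, and $U\ge c_2\ln T$. For every policy, there is a monotone stochastic network in which*
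$$\mathfrak R_T\ge c_1\,U\,(T/U)^{1-\frac1{2W-1}-\eta}.$$

*Proof.* See Appendix F for both theorems.

*Remark.* A logarithmic condition on $U$ is necessary, since treating the configurations as separate arms gives $O(W^U\varepsilon^{-2})$ rounds and $O(\sqrt{W^UT})$ regret. For $W=2$, this observation concerns only the regret.

*Remark.* Without monotonicity, both theorems also hold for the delay objective alone, $\omega=0$. In Proposition 4, use no covered sensors and take one pattern per regular configuration, in which each UAV is late unless it uses its beam in that configuration. Then $S$ is the indicator of regularity, and Appendix F applies with all reward differences doubled.

## VI. Conclusion

We determined the sample and regret exponents of joint coverage and delay optimization under arbitrary dependence. A number of rounds linear in $U$ suffices to learn all $W^U$ configurations. The exponent $2(W-1)$ of random exploration cannot be improved by adaptivity or monotonicity.

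The results concern the number of rounds. Evaluating (2) at one configuration takes polynomial time, but we do not provide an efficient search over $\Theta$. The lower bounds use worst-case dependence and have very large constants, so particular parametric channel models may allow faster learning. Removing the loss $\eta$ and allowing interference between UAVs remain open.

## VII. Appendix

### A. Proof of Proposition 1

For $W=2$, take $g(j)=1-(-1)^j$, which has no bias. For $W\ge3$, put $\alpha=1/W$ and $\lambda=\ln(2/\beta)$, and define
$$F(u)=\frac{1-\exp\big(-2\lambda\frac{1+(W-1)u}{1-u}\big)}{1+(W-1)u}=\sum_{j\ge0}q_ju^j .$$
The singularity at $-1/(W-1)$ is removable, so $F$ is holomorphic in the unit disk. There, ${\rm Re}\frac1{1-u}\ge\frac12$, and hence
$${\rm Re}\,\frac{1+(W-1)u}{1-u}=W\,{\rm Re}\frac1{1-u}-(W-1)\ge-\frac{W-2}2 .$$
Cauchy's estimate on circles with radius tending to one gives $|q_j|\le(1+e^{\lambda(W-2)})/(W-2)\le G/2$.

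Let $J_k\sim{\rm Bin}(k,\alpha)$. For small $|y|$, the negative binomial series yields
$$\sum_{k\ge0}y^k\,\mathbb Eq_{J_k}=\frac1{1-(1-\alpha)y}F\Big(\frac{\alpha y}{1-(1-\alpha)y}\Big)=1-e^{-2\lambda/(1-y)} .$$
Write $e^{-2\lambda/(1-y)}=\sum_kb_ky^k$. This function is bounded by $e^{-\lambda}$ in the disk, so $|b_k|\le\beta/2$. Comparing coefficients gives $\mathbb Eq_{J_k}=\mathbf 1\{k=0\}-b_k$ and, in particular, $q_0=1-b_0$. Therefore, $g(j)=q_0-q_j$ satisfies $\mathbb Eg(J_k)=\mathbf 1\{k\ge1\}+b_k-b_0$. ∎

### B. Proof of Theorems 1 and 2

Fix a state and $\theta$. The set $\mathcal M$ contains each UAV independently with probability $1/W$. Apply Proposition 1 to the sets $\{i:\ell\in\mathcal N_i(\theta_i)\}$ and $\{i:d_i(\theta_i)>u\}$. It follows that each estimate in (2) has bias at most $\beta$. Each takes values in a fixed interval of length $2G$, where we use $G\ge W$ for the energy.

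For Theorem 1, we have $\beta=\varepsilon/2$. By Hoeffding's inequality, an average deviates from its mean by more than $\varepsilon/2$ with probability at most
$$2\exp\Big(-\frac{n\varepsilon^2}{8G^2}\Big)=2\exp\Big(-\frac n8\Big(\frac\varepsilon4\Big)^{\gamma}\Big).$$
A union bound over the $3W^U$ averages proves the theorem.

For Theorem 2, the bound is trivial if $\rho=1/2$. Otherwise, $U\ln W=T\rho^{2W-1}$ and $G=4\rho^{-(W-2)}$. Let $n_{\rm e}$ be the number of exploration rounds. The standard analysis of exponential weights [16, Ch. 2] applies Hoeffding's lemma to each increment of the logarithm of the total weight. It gives, for every $\theta$,
$$\sum_t\big(\hat r_t(\theta)-\langle\pi_t,\hat r_t\rangle\big)\le\frac{U\ln W}\nu+\frac{\nu G^2n_{\rm e}}2 .$$
Given the past, the mean of $\hat r_t/\rho$ is within $\beta$ of $r_t$ at every configuration. Also, $\mathbb En_{\rm e}=\rho T$. Taking expectations, dividing by $\rho$, and adding the cost of exploration, we obtain
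$$\mathfrak R_T\le\rho T+2\beta T+G\sqrt{2TU\ln W/\rho}=(5+4\sqrt2)\rho T\le11\rho T.\qquad∎$$

### C. Proof of Proposition 2

Given $\zeta=y$, the count $Z$ is geometric. Thus,
$$p_k:=\mathbb P[Z=k]=\int_0^\infty\frac{y^k}{(1+y)^{k+1}}\frac{3\,dy}{(1+y)^4}=\frac{18}{(k+1)(k+2)(k+3)(k+4)} .$$
For $\alpha>0$, thinning replaces $\zeta$ by $\alpha\zeta$, whose density is $3\alpha^3(\alpha+y)^{-4}\ge3\alpha^3(1+y)^{-4}$. Hence,
$$\mathbb P[Z_\alpha=j]\ge\alpha^3p_j .\tag{4}$$

Define
$$H_L(z)=(1-z)^8\exp\Big(-L\frac{1+z}{1-z}\Big)=\sum_kh_k(L)z^k .$$
The exponential has modulus at most one in the unit disk. The fourth derivative of $H_L$ is this exponential times a fixed linear combination of $L^i(1-z)^{4-i}$, $0\le i\le4$. Cauchy's estimates for $H_L$ and $H_L^{(4)}$ therefore give
$$|h_k(L)|\le AL^4p_k\qquad(k\ge0,\ L\ge1)\tag{5}$$
with an absolute constant $A\ge1$. Set $\varphi(k)=h_k(L)/(AL^4p_k)$. The first two claims follow from $H_L(1^-)=0$ and $H_L(0)=e^{-L}$.

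Direct substitution shows that
$$AL^4\,\mathbb E[\varphi(Z)u^{Z_\alpha}]=H_L(1-\alpha+\alpha u)=\alpha^8e^{-L(1/\alpha-1)}H_{L/\alpha}(u).$$
Applying (5) with $L/\alpha$ gives $|\mathbb E[\varphi(Z)\mathbf 1\{Z_\alpha=j\}]|\le\alpha^4e^{-L(1/\alpha-1)}p_j$. By (4), $|\mathbb E[\varphi(Z)\mid Z_\alpha]|\le e^{-L(1/\alpha-1)}$, which proves the last claim for $\alpha>0$. For $\alpha=0$, it follows from $\mathbb E\varphi(Z)=0$. ∎

### D. Proof of Proposition 3

**Parameters.** Choose $L$ so large that
$$3e^{-\gamma LW}\le(\sigma^W/4)^{\gamma-\eta}.\tag{6}$$
This is possible since $\sigma=e^{-L}/(AL^4)$. The function $\Gamma$ has a finite Lipschitz constant $L_\Gamma$ on $[0,1]$. Choose an integer $R$ with
$$WL_\Gamma/(2\sqrt R)\le e^{-\gamma LW}.\tag{7}$$
For an integer $M\ge2$, put $M_1=R_1=1$ and $\Lambda_1=0$. For $2\le w\le W$, put
$$R_w=R,\qquad M_w=M^{4^{w-1}},\qquad\Lambda_w=M_w^{3/4}.$$
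Below, $o(1)$ refers to $M\to\infty$ with $W,L,R$ fixed, uniformly over configurations and candidates. The scales satisfy
$$M_w^2/\Lambda_{w+1}\to0,\qquad \Lambda_u/M_w\to0\ \ (u\le w),\qquad M_u/M_w\to0\ \ (u<w).\tag{8}$$

**Construction.** Let $V=\prod_{w=1}^W[M_w]^{R_w}$. A *slice of level $w$* is a subset of $V$ obtained by fixing one of the $R_w$ coordinates in the $w$th factor. It has $|V|/M_w$ elements, and each $v$ lies in $R_w$ such slices. The only slice of level $1$ is $V$.

Assign an independent copy $\xi_C$ of $\xi$ to each slice $C$, and set
$$\lambda_w(v)=\frac{M_w}{2|V|}\prod_{C\ni v,\ C\text{ of level }w}\xi_C .$$
Given these multipliers, draw independent *marks* $Y_w(v)\sim{\rm Poisson}(\lambda_w(v))$ and *decoys* $D_w(v)\sim{\rm Poisson}(\Lambda_w/|V|)$. UAV $v$ is late with beam $w$ if $Y_u(v)+D_u(v)>0$ for some $u\le w$. This pattern is monotone. For $F\subseteq V$, we write $Y_w(F)=\sum_{v\in F}Y_w(v)$, and similarly for $D_w$ and $\lambda_w$.

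A candidate is a tuple $a=(C_1,\dots,C_W)$ with one slice from each level. There are at least $M_2\ge16$ candidates. Define
$$\theta^a_v=\max\{w:v\in C_w\},\qquad\psi_a^\circ=\prod_w\varphi(Y_w(C_w)),\qquad\psi_a=\tfrac12(\psi_a^\circ-\mathbb E\psi_a^\circ).$$

**Intensity inside a slice.** For a slice $C$ of level $w$ and $F\subseteq C$,
$$\lambda_w(F)=\frac{\xi_C}2\,b_C(F),\qquad b_C(F)=\frac1{|C|}\sum_{v\in F}\ \prod_{C'\ni v,\ C'\ne C}\xi_{C'},$$
where $C'$ ranges over level $w$. The variable $b_C(F)$ is independent of $\xi_C$ and has mean $|F|/|C|$. Two of its terms are independent unless their UAVs share a second slice of level $w$. This happens for at most a fraction $(R_w-1)/M_w$ of the pairs in $C\times C$, and each covariance is at most $8^R$. Thus, ${\rm Var}\,b_C(F)\le8^R(R_w-1)/M_w=o(1)$, and
$$\mathbb E\Big|\lambda_w(F)-\frac{\xi_C}2\frac{|F|}{|C|}\Big|=o(1).\tag{9}$$
We combine (9) with the fact that two Poisson laws are within TV distance equal to the absolute difference of their means.

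**Property 1.** Permuting the coordinates within a level, and the values of each coordinate, preserves the construction. These permutations act transitively on the candidates. Hence, $\mathbb EI_a$, $\sum_v\theta_v^a$, and $s:=\mathbb E[\psi_aI_a]$ do not depend on $a$.

We have $I_a=1$ exactly when $Y_u(C_w)=D_u(C_w)=0$ for all $u\le w$. Moreover, $\mathbb EY_u(C_w)=M_u/(2M_w)$ and $\mathbb ED_u(C_w)=\Lambda_u/M_w$. By (8),
$$\mathbb P\Big[I_a\ne\prod_w\mathbf 1\{Y_w(C_w)=0\}\Big]=o(1).$$
By (9), $Y_w(C)$ is within $o(1)$ of $Z$ in TV. For distinct slices $C,C'$ of one level, $|C\cap C'|\le|C|/M_w$, so $\mathbb EY_w(C\cap C')=o(1)$. Applying (9) to $C\setminus C'$ and $C'\setminus C$ shows that $(Y_w(C),Y_w(C'))$ is within $o(1)$ of two independent copies of $Z$. The levels are independent, so Proposition 2 gives $\mathbb E\psi_a^\circ=o(1)$ and
$$\mathbb E[\psi_aI_{a'}]=\tfrac12\sigma^W\mathbf 1\{a=a'\}+o(1).$$
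For large $M$, property 1 follows, with $\sigma^W/4\le s\le1/2$.

**Separating the levels.** Fix $\theta$. Let $V_w=\{v:\theta_v=w\}$, $V_{>w}=\{v:\theta_v>w\}$, and $\bar\alpha_w=|V_w|/|V|$. Define
$$O^w=\big(Y_w|_{V_w},\ (Y_w+D_{w+1})|_{V_{>w}}\big),$$
where the second component is absent for $w=W$. A UAV $v\in V_w$ is late exactly when $Y_w(v)+\sum_{u<w}(Y_u+D_{u+1})(v)>0$. Hence, $O_\theta$ is a function of $(O^w)_w$. The pairs $(Y_w(C_w),O^w)$ are independent across $w$. Centering and halving do not increase $Q$, so (Q1) and (Q2) give
$$Q(\psi_a\mid O_\theta)\le\prod_wQ\big(\varphi(Y_w(C_w))\mid O^w\big).\tag{10}$$
We claim that every slice $C$ of level $w$, with $\alpha_C=|C\cap V_w|/|C|$, satisfies
$$Q\big(\varphi(Y_w(C))\mid O^w\big)\le\Gamma(\alpha_C)+o(1).\tag{11}$$

*Step 1: The decoys hide the second component.* Let $w<W$ and $\Lambda=\Lambda_{w+1}$. Adding one independent point with law $q$ to $D_{w+1}$ changes its distribution by the likelihood ratio $\frac{|V|}\Lambda\sum_vq(v)D_{w+1}(v)$. This ratio has variance $\frac{|V|}\Lambda\sum_vq(v)^2$, so the TV distance is at most half the square root of that quantity. For several independent points, these bounds add.

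Condition on the multipliers, on $Y_w$ outside $V_{>w}$, and on the totals $Y_w(F)$ for the two sets $F=V_{>w}\cap C$ and $F=V_{>w}\setminus C$. This determines $Y_w(C)$ and $Y_w|_{V_w}$. The marks in a nonempty $F$ are then i.i.d. with law $\lambda_w(\cdot)/\lambda_w(F)$. Given the multipliers, their expected number is $\lambda_w(F)$. Consequently, replacing the second component by $D_{w+1}|_{V_{>w}}$ changes the law of $(Y_w(C),O^w)$ by at most
$$\sum_F\frac12\,\mathbb E\sqrt{\frac{|V|}\Lambda\sum_{v\in F}\lambda_w(v)^2}\le\sqrt{\frac{8^{R_w}M_w^2}{4\Lambda}}=o(1)$$
in TV. The new component is independent of the marks. By (Q3), we may therefore retain only $Y_w|_{V_w}$, at a cost of $o(1)$.

*Step 2: The first component reveals a thinned count.* Let $\xi_{-C}$ denote all multipliers other than $\xi_C$, and let $J=Y_w(C\cap V_w)$. The intensities outside $C$ do not involve $\xi_C$, and neither do the normalized intensities on $C\cap V_w$. Thus, given $(\xi_{-C},J)$, the vector $Y_w|_{V_w}$ is independent of $Y_w(C)$. By (Q1), it suffices to consider the observation $(\xi_{-C},J)$.

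Given the multipliers, $J$ and $Y_w(C)-J$ are independent Poisson variables. By (9), replacing their means by $\alpha_C\xi_C/2$ and $(1-\alpha_C)\xi_C/2$ changes the joint law by $o(1)$. Afterward, $(Y_w(C),J)$ is distributed as $(Z,Z_{\alpha_C})$ and is independent of $\xi_{-C}$. Now (Q3) and Proposition 2 prove (11).

**Properties 2 and 3.** For a uniformly random $v\in V$, zero-mean functions of different coordinates are orthogonal. The projection of $\mathbf 1_{V_w}-\bar\alpha_w$ onto one coordinate of level $w$ takes the value $\alpha_C-\bar\alpha_w$ on each slice $C$ of that coordinate. Bessel's inequality gives
$$\operatorname{avg}_C(\alpha_C-\bar\alpha_w)^2\le\frac1{4R},$$
where the average is over the slices of level $w$. For $w=1$, the left side is zero. Therefore,
$$\operatorname{avg}_C\Gamma(\alpha_C)\le\min\{1,\ \Gamma(\bar\alpha_w)+L_\Gamma/(2\sqrt R)\}.$$
Since $\sum_w\bar\alpha_w=1$, we have $\sum_w1/\bar\alpha_w\ge W^2$, and thus $\prod_w\Gamma(\bar\alpha_w)\le e^{-\gamma LW}$. This also holds if some $\bar\alpha_w$ is zero. The average of the right side of (10) over the candidates factorizes over the levels. By (11) and (7),
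$$\operatorname{avg}_aQ(\psi_a\mid O_\theta)\le\prod_w\Gamma(\bar\alpha_w)+\frac{WL_\Gamma}{2\sqrt R}+o(1)\le2e^{-\gamma LW}+o(1).$$
For large $M$, (6) gives property 2.

If $\theta$ is a candidate configuration, then $\bar\alpha_W=1/M_W$. At level $W$, we obtain $\operatorname{avg}_C\Gamma(\alpha_C)\le L_\Gamma\bar\alpha_W=o(1)$. All other factors in (10) are at most one. Since $s$ stays bounded away from zero, property 3 holds for large $M$. ∎

### E. Proof of Proposition 4

Let $H=WU_0$ and consider the integer-valued penalty
$$P(\theta,z)=\sum_v\theta_v+\sum_az_a+H\,\mathbf 1\{z_a=1\ \forall a\}+H\sum_{a,v}\mathbf 1\{z_a\ge2,\ \theta_v<\theta^a_v\}.$$
By property 1, all regular configurations have the same penalty $P_0\le H$. If any indicator equals one, then $P>H$. Otherwise, some $a$ has $z_a\ge2$ and $\theta\ge\theta^a$ coordinatewise. In that case, $P\ge P_0$, with equality only for a regular configuration.

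It remains to express $-P$ as $S$ plus a constant. Place the UAVs of $V$ far apart, and place all selectors above one further location.

- For any UAV with beam $y$, we have $-y=\sum_{w<W}\mathbf 1\{y\le w\}-W$. Each indicator corresponds to a pattern in which only this UAV is late, from beam $w+1$ onward.
- We have $-\mathbf 1\{z_a=1\ \forall a\}=\mathbf 1\{\exists a:z_a\ge2\}-1$. The new indicator corresponds to a sensor between the first two coverage radii of the selectors.
- We have $-\mathbf 1\{z_a\ge2,\theta_v<\theta_v^a\}=\mathbf 1\{z_a=1,\theta_v<\theta_v^a\}+\mathbf 1\{\theta_v\ge\theta_v^a\}-1$. The first indicator on the right corresponds to a pattern in which selector $a$ is late from beam $2$ onward and $v$ is late from beam $\theta_v^a$ onward. The second corresponds to a sensor that only $v$ can cover.

Repeat the items of the last two types $H$ times. Finally, equalize the two list lengths with unreachable sensors or patterns in which no UAV is ever late. ∎

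### F. Proof of Theorems 3 and 4

Draw the secrets independently and uniformly. It suffices to prove both bounds on average over the secrets. The symbols $c,c'$ denote positive constants that depend only on $W$ and $\eta$.

**Reward gaps.** Let $f_j\in[0,1]$ be the probability that no UAV is late in a test round of group $j$. Let $S_{j,b}$ be the value of $S$ on its $b$th block. The mean reward of a configuration is
$$r=\frac1{2B}\sum_{j=1}^B\Big(\kappa f_j+\frac{1-\kappa}{N_0m}\sum_{b=1}^mS_{j,b}\Big),\qquad\frac{1-\kappa}{N_0m}\ge3\kappa .\tag{12}$$
A group is *regular* if all its blocks are regular. It is *correct* if, in addition, their types form its secret. For a regular group with types $(a'_b)_b$ and secret $(a_b)_b$, (3) gives
$$f_j=\prod_b\mathbb EI_{a'_b}+\tfrac12\prod_b\mathbb E[\psi_{a_b}I_{a'_b}].$$
The first term is constant. The second equals $x/2$ for a correct group and is at most $x/4$ otherwise. By (12) and Proposition 4, the optimal configuration makes every group correct. The losses of different groups add, and
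$$\text{an irregular group loses at least }\frac\kappa B,\qquad\text{an incorrect group loses at least }\frac{\kappa x}{8B}.\tag{13}$$

**Guessing a secret.** Suppose that a policy runs for $T$ rounds and always makes group $j$ irregular in at most $n_0$ of them, where
$$n_0x^{\gamma-\eta}\le B/16,\qquad Tx^{\gamma+1}\le B/16 .\tag{14}$$
We claim that it guesses the secret of group $j$ with probability at most $1/4$.

Fix the other secrets. Let $\mathbb P_0$ be the law of the history when (3) is replaced by $1$ in group $j$. This law does not depend on the secret of group $j$. In a test round of that group, suppose that the policy plays $\theta[b]$ on the $b$th copy of $V$. The likelihood ratio of the feedback is $1+\Delta$, where
$$\Delta=\tfrac12\prod_b\mathbb E\big[\psi^{(b)}_{a_b}\mid O^{(b)}_{\theta[b]}\big],\qquad|\Delta|\le\tfrac12,\qquad\mathbb E\Delta=0 .$$
Since $-\ln(1+\Delta)\le-\Delta+\Delta^2$, the Kullback–Leibler divergence from the reference feedback law to the true one is at most $\frac14\prod_bQ(\psi_{a_b}\mid O_{\theta[b]})$.

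Such a test round has probability $\kappa/B\le1/B$, and the two laws coincide in all other rounds. By convexity and Proposition 3, the divergence of one round, averaged over the secret, is at most $x^{\gamma-\eta}/(4B)$. It is at most $x^{\gamma+1}/(4B)$ when the group is regular. The chain rule takes expectations under $\mathbb P_0$, so it commutes with this average. The average divergence of the whole history is thus at most
$$\frac{n_0x^{\gamma-\eta}+Tx^{\gamma+1}}{4B}\le\frac1{32}.$$
Under $\mathbb P_0$, a guess is right with average probability at most $|\mathcal A|^{-m}\le1/8$. By Pinsker's and Jensen's inequalities, the true probability exceeds this by at most $\sqrt{1/64}=1/8$. The claim follows.

**Theorem 3.** For sufficiently small $\varepsilon$, let $m$ be the largest positive integer such that
$$\frac{\kappa x}{16}=\frac{s^m}{64N_0m}\ge\varepsilon .$$
Then $m\le\log_2(1/\varepsilon)$, so $mU_0\le U$ when $c_2$ is large enough. Maximality gives $x\le128N_0m\varepsilon/s$.

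If $n\le Bx^{-(\gamma-\eta)}/16$, then (14) holds with $T=n_0=n$. Therefore, the output has at most $B/4$ correct groups in expectation. By Markov's inequality, more than $B/2$ groups are incorrect with probability at least $1/2$. On that event, (13) gives a loss greater than $\kappa x/16\ge\varepsilon$. Finally,
$$\frac{Bx^{-(\gamma-\eta)}}{16}\ge\frac{c\,U\varepsilon^{-(\gamma-\eta)}}{m^{\gamma+1}}\ge c'\,U\varepsilon^{-(\gamma-2\eta)} .$$
Replacing $\eta$ by $\eta/2$ proves Theorem 3.

**Theorem 4.** Put $\tau=T/U\ge2$. Let $m$ be the smallest positive integer such that
$$s^{m(\gamma+1)}\le\frac1{32mU_0\tau}.$$
Then $m=O(\ln\tau)$, so again $mU_0\le U$ when $c_2$ is large enough. The definition and minimality of $m$ give
$$Tx^{\gamma+1}\le\frac B{16},\qquad s\,(32mU_0\tau)^{-\frac1{\gamma+1}}\le x\le\tau^{-\frac1{\gamma+1}} .\tag{15}$$
Let $n_0=\lfloor Bx^{-(\gamma-\eta)}/16\rfloor$, and fix a group $j$. Modify the policy so that, just before making this group irregular for the $(n_0+1)$th time, it switches permanently to a fixed configuration in which the group is regular. The modified policy guesses the tuple of types that it played in group $j$ in more than $T/2$ rounds, if one exists. It satisfies (14), so it succeeds with probability at most $1/4$.

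If the original policy makes group $j$ irregular at most $n_0$ times and correct more than $T/2$ times, then the two policies coincide and the guess succeeds. Hence, with probability at least $3/4$, the original policy makes the group irregular at least $n_0+1$ times or incorrect at least $T/2$ times. Summing (13) over the groups and using (15), we obtain
$$\mathfrak R_T\ge\frac{3\kappa}{64}\min\big\{Bx^{-(\gamma-\eta)},\ xT\big\}\ge\frac{c\,U}{m^2}\,\tau^{\frac{\gamma-\eta}{\gamma+1}}\ge c'\,U\,\tau^{\frac\gamma{\gamma+1}-\eta}.$$
Since $\gamma/(\gamma+1)=1-1/(2W-1)$, this proves Theorem 4. ∎

## References

[1] M. Yahya, S. Maghsudi, and S. Stanczak, "Federated learning in UAV-enhanced networks: Joint coverage and convergence time optimization," arXiv:2308.16889, 2023.

[2] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. IJCNN*, 2013.

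[3] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[4] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Mathematics of Operations Research*, vol. 39, no. 1, pp. 31–45, 2014.

[5] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

[6] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. COLT*, 2016.

[7] Y. Han, Y. Wang, and X. Chen, "Adversarial combinatorial bandits with general non-linear reward functions," in *Proc. ICML*, 2021.

[8] N. Cesa-Bianchi and M. Papini, "$m$-set adversarial bandits with winner feedback," arXiv:2610.10128, 2026.

[9] S. Pasteris, A. Rumi, F. Vitale, and N. Cesa-Bianchi, "Sum-max submodular bandits," in *Proc. AISTATS*, 2024.

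[10] Y. Guan, "Bandits with probing: Optimal coverage and the role of feedback," arXiv:2609.15248, 2026.

[11] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," in *Proc. ITCS*, 2012.

[12] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. FOCS*, 2013.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[14] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, vol. 16, 2020.

[15] S. T. Flammia and R. O'Donnell, "Pauli error estimation via population recovery," *Quantum*, vol. 5, 2021.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
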